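\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CB}{\mathcal{CB}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The optimal exponential rate in the error analysis for discovery of dynamics using linear multistep methods and deep learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network trained on trajectory data with a linear multistep loss approximates the inverse modified differential equation (IMDE) of the method. Zhu, Wu and Tang bounded the distance from the network to the truncated IMDE by a loss term plus a remainder $e^{-\gamma/h^{2/5}}$, where $h$ is the data step. We reduce the remainder to $e^{-\gamma/h}$, in every $L^q$ norm, and we determine the supremum $\gamma^*$ of the possible rates for every weakly stable and consistent method. It is the smaller of a truncation rate and a mountain-pass value of a planar potential. Above $\gamma^*$ the estimate fails by an exponentially large factor, however the IMDE is truncated. We also quantify the smoothness required of the network. Finally, we show that in dimension $D$ the estimate holds with the training loss once there are $\mathcal O(h^{-D}\ln(1/h))$ random samples, and that this number is optimal up to the logarithm.
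\end{abstract}

\noindent\textbf{Key words.} Learning dynamics, linear multistep methods, deep learning, backward error analysis, harmonic measure

\section{Introduction}

Recovering the right-hand side of a differential equation $\dot y=f(y)$ from sampled trajectories is a basic problem of data-driven modelling. The approach known as LMNets \cite{raissi} inserts the data into a linear multistep method (LMM) with step $h$, replaces $f$ by a neural network $g$, and minimizes the residual. The multistep relation is a difference equation for the values of $g$ along an orbit, and in general it has nonzero homogeneous solutions. An error analysis must explain why these invisible components are small.

Keller and Du \cite{keller} and Du, Gu, Yang and Zhou \cite{du} remove them by auxiliary conditions and estimate the error on the grid. Hu, Tian and Guo \cite{hu} give related estimates for Kolmogorov--Arnold networks. Zhu, Wu and Tang \cite{zwt} use analyticity in place of auxiliary conditions. Building on \cite{zjzt}, they compare $g$ with a truncation $f_h^K$ of the inverse modified differential equation (IMDE). Their main result \cite[Theorem 4]{zwt} is
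\begin{equation}\label{eq:old}
\int_{\K}\norm{g-f_h^K}\,dx\le c_1e^{-\gamma/h^{2/5}}+c_0\mathcal L^{1/2}
\end{equation}
for some $\gamma>0$, where $\mathcal L$ is the integral of the squared residual over a neighborhood of the domain $\K\subset\R^D$. Their a priori estimates \cite[Theorems 5 and 6]{zwt} contain a further term $N^{-1/(2D)}$ for $N$ samples. More recently, Liu and Gu \cite{liugu} proved that the homogeneous grid solutions of Adams schemes are confined to boundary layers, under conditions that exclude characteristic roots on the unit circle. They deduced $\mathcal O(h^p)$ bounds along a trajectory. We know of no improvement of the remainder in \eqref{eq:old} for general LMMs.

Backward error analysis for forward problems gives remainders $e^{-\gamma/h}$ \cite{bg,hairer}, and the residual of $f_h^K$ is that small too \cite[Lemma 3]{zwt}. The exponent $2/5$ appears when one passes from the residual to the error. This leaves open both the correct power of $h$ and the correct constant $\gamma$.

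We determine both. For every weakly stable and consistent LMM we identify a number $\gamma^*\in(0,\infty]$ such that \eqref{eq:old} holds with the remainder $e^{-\gamma/h}$ for all $\gamma<\gamma^*$, and fails for all $\gamma>\gamma^*$ (Theorem~\ref{thm:main}). The estimate holds in every $L^q$ norm, including the maximum norm. It uses bounds on a number of derivatives of $g$ proportional to $1/h$, which in general cannot be avoided. With only the $\mathcal O(h^{-2/5})$ derivatives used in \cite{zwt}, we still obtain a smaller remainder than in \eqref{eq:old} (Theorem~\ref{thm:rough}). We then replace $\mathcal L$ by the training loss, with no additional generalization term and with polynomially many samples (Theorem~\ref{thm:sample}).

Several of our tools are classical. Integration along complex paths adapted to an exponential weight is standard for difference equations with a small step \cite{fs}. The two-constants theorem is the usual way to quantify analytic continuation \cite{tref}. We also use pseudoanalytic extension \cite{dynkin}, H\"ormander's $\bar\partial$ estimate \cite{horm}, and flat filters built from Bernstein polynomials \cite{rd}. The sampling argument is in the spirit of \cite{rz,bassg}. The main new step is a dichotomy. Either a complex path exists along which the difference equation can be inverted stably, or a barrier exists behind which a homogeneous solution can be cut off. The two alternatives give matching upper and lower bounds.

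Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:imde} recalls the IMDE. Section~\ref{sec:error} contains the results and their proofs. Section~\ref{sec:ex} evaluates $\gamma^*$ for standard schemes, and Section~\ref{sec:sum} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
\begin{enumerate}
\item $\norm{\cdot}$ is the $\ell_1$-norm on $\C^D$, $\norm{\cdot}_2$ is the Euclidean norm, and $\norm{u}_E=\sup_E\norm{u}$. The unions of the closed real and complex $\ell_1$-balls of radius $r$ centered in $E$ are $\B(E,r)$ and $\CB(E,r)$. The first coordinate vector is $e_1$.
\item We fix $Q,R,r>0$ and a bounded domain $\K\subset\R^D$, and put
\[
\Omega=\B(\K,R),\qquad T=R/Q,\qquad \tau=r/Q,\qquad \tau_*=T\arsinh(\tau/T)<\tau .
\]
\item In the complex time plane we use the interval $J=[-T,T]$ and the stadiums $S_t=\{z\in\C:\dist(z,J)<t\}$. We write $S=S_\tau$.
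\item Constants are positive. They may depend on the LMM, on $Q,R,r,D,\K$ and on the rate $\gamma$. They never depend on $h$, $I$, $q$, $N$, $f$ or $g$. The values of $C$ and $c$ may change from line to line.
\end{enumerate}

The following classes are those of \cite{zwt}.

\begin{definition}
A real vector field $f$ is \emph{$(Q,r)$-analytic} on $\Omega$ if it is holomorphic and bounded by $Q$ on $\CB(\Omega,r)$. A field $g$ is \emph{$(Q,r,I)$-analytic} on $\Omega$ if it is of class $C^I$ there and $\norm{g^{(i)}}_\Omega\le i!\,Qr^{-i}$ for $0\le i\le I$.
\end{definition}

Here $\norm{g^{(i)}}$ is the tensor norm induced by $\ell_1$. It equals the largest norm of a partial derivative of order $i$, so it is the same for real and for complex arguments.

\subsection{Linear multistep methods}
An $M$-step LMM is described by real polynomials $\rho(\zeta)=\sum_{m=0}^M\alpha_m\zeta^m$ and $\sigma(\zeta)=\sum_{m=0}^M\beta_m\zeta^m$. As in \cite{zwt}, the method is weakly stable, consistent and normalized, that is, $\rho(1)=0$ and $\rho'(1)=\sigma(1)=1$. Define the entire functions
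\[
a(z)=\rho(e^z)/z,\qquad b(z)=\sigma(e^z).
\]
The method has order $p$ if $a(z)-b(z)=\mathcal O(z^p)$. Let
\[
\Lambda=\{\lambda\in\C:b(\lambda)=0\},\qquad \mu=\inf_{\lambda\in\Lambda}|\re\lambda|,
\]
with $\inf\emptyset=\infty$. Thus $\mu>0$ exactly when $\sigma$ has no root on the unit circle.

\subsection{Discovery of dynamics using LMMs}
Let $\phi_t$ be the flow of $f$. The residual of a learned field $g$ is
\[
\ell(x)=\frac1h\sum_{m=0}^M\alpha_m\phi_{mh}(x)-\sum_{m=0}^M\beta_m\,g(\phi_{mh}(x)).
\]
The learning loss and the training loss at sample points $x_1,\dots,x_N$ are
\[
\mathcal L=\int_\Omega\norm{\ell}_2^2\,dx,\qquad \mathcal L_{h,N}(g)=\frac1N\sum_{n=1}^N\norm{\ell(x_n)}_2^2 .
\]

\subsection{Two results from the literature}
The following facts are needed only for the lower bound.
\begin{enumerate}
\item[(H)] Let $\varphi$ be subharmonic on a bounded open set $U\subset\C$, and let $\int_U|v|^2e^{-\varphi}<\infty$. Then $\bar\partial w=v$ has a solution with $\int_U|w|^2e^{-\varphi}\le C_U\int_U|v|^2e^{-\varphi}$, where $C_U$ depends only on $U$ \cite[Theorem 4.4.2]{horm}.
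\item[(P)] For every $I$, tanh networks with one hidden layer are dense in $C^I$ of a compact interval \cite[Theorem 4.1]{pinkus}.
\end{enumerate}

\section{Inverse modified differential equations of LMMs}\label{sec:imde}

Let $\mathbf Du=u'f$ be the Lie derivative, and expand
\[
\Xi(z)=\frac{a(z)}{b(z)}=\sum_{k\ge0}\xi_kz^k,\qquad \Xi_K(z)=\sum_{k=0}^K\xi_kz^k .
\]
By \cite[Theorem 3 and Lemma 2]{zwt}, the truncated IMDE is
\[
f_h^K=\sum_{k=0}^K\xi_kh^k\,\mathbf D^kf .
\]
We have $\xi_0=1$, and $\xi_k=0$ for $0<k<p$. Let $\omega\in(0,\infty]$ be the radius of convergence of $\Xi$. Then $\omega\ge\omega_0:=\inf_{\Lambda}|\lambda|$, with equality if $\rho$ and $\sigma$ are coprime.

We shall use a simple operator calculus. An \emph{averaging symbol} is a function $\Psi(z)=\int_{[0,M]}e^{sz}\,d\nu(s)$, where $\nu$ is a finite complex measure. It acts by
\[
\Psi(h\partial)u(z)=\int_{[0,M]} u(z+hs)\,d\nu(s).
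\]
If $\Psi(\lambda)=0$, then $\Psi(z)/(z-\lambda)=\int\!\int_0^se^{\lambda(s-t)}e^{tz}\,dt\,d\nu(s)$ is again an averaging symbol. In particular, $a$ and $b$ are averaging symbols. A \emph{symbol} is a finite sum of terms $z^k\Psi(z)$, and such a term acts by $h^k\partial^k\Psi(h\partial)$. Along an orbit, write
\begin{equation}\label{eq:FY}
F(t)=f(\phi_t(x)),\qquad Y(t)=g(\phi_t(x)).
\end{equation}
Then
\begin{equation}\label{eq:orbit}
\ell(\phi_t(x))=a(h\partial)F(t)-b(h\partial)Y(t),\qquad f_h^K(\phi_t(x))=\Xi_K(h\partial)F(t).
\end{equation}

Let $U$ be a disc or a stadium, and let $u$ be holomorphic near $\overline U$. For $\zeta\in\partial U$ let $\nn=\nn(\zeta)$ be the complex conjugate of the outer unit normal. By convexity, $\re(\nn(\zeta-z))\ge\dist(z,\partial U)$ for $z\in U$. Cauchy's formula can therefore be written as
\begin{equation}\label{eq:super}
u(z)=\frac1{2\pi}\int_{\partial U}\int_0^\infty u(\zeta)\,e^{s\nn(z-\zeta)}\,ds\,|d\zeta| .
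\end{equation}
If $[z,z+Mh]\subset U$, applying $\Psi(h\partial)$ inserts the factor $\Psi(hs\nn)$ in \eqref{eq:super}. Hence identities between symbols yield identities between operators. For the disc $U=\{|z|<\varrho\}$ with $\varrho>Mh$, we also obtain
\begin{equation}\label{eq:disc}
|\Psi(z)|\le A|z|^ne^{M|z|}\text{ on }\C\quad\Longrightarrow\quad
\norm{\Psi(h\partial)u(0)}\le\frac{A\varrho\,n!\,h^n}{(\varrho-Mh)^{n+1}}\norm{u}_U .
\end{equation}

\section{Error analysis}\label{sec:error}

\subsection{Main results}

Let $G$ be the continuous function on $\overline S$ that is harmonic in $S\setminus J$, equals $0$ on $J$, and equals $1$ on $\partial S$.

\begin{definition}
A polygonal path in $\overline S$ from $0$ to $\partial S$ is \emph{$(\lambda,\gamma)$-admissible} if
\[
\re(\lambda z)>\gamma\,G(z)
\]
at each of its points after the initial one. For $\lambda\neq0$, let $\Gamma(\lambda)$ be the supremum of the $\gamma>0$ for which such a path exists. The \emph{critical rate} is
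\begin{equation}\label{eq:gstar}
\gamma^*=\min\Big\{\omega\tau,\ \inf_{\lambda\in\Lambda}\Gamma(\lambda)\Big\}.
\end{equation}
\end{definition}

This number depends only on the LMM, $r/Q$ and $R/Q$. Its first term comes from the divergence of the IMDE, and its second from the homogeneous solutions $e^{\lambda t/h}$. Lemma~\ref{lem:G} gives the explicit bounds
\begin{equation}\label{eq:bounds}
\omega_0\,\frac RQ\arsinh\frac rR\ \le\ \gamma^*\ \le\ \omega\,\frac rQ .
\end{equation}

\begin{theorem}\label{thm:main}
Consider a weakly stable and consistent LMM of order $p$.
\begin{enumerate}[(i)]
\item Let $0<\gamma<\gamma^*$ and $K=\lceil\gamma/h\rceil$. There are constants $\gamma_1,h_0,c_0,c_1,c_2$ with the following property. If $0<h<h_0$, $f$ is $(Q,r)$-analytic on $\Omega$, and $g$ is $(Q,r,I)$-analytic on $\Omega$ with $I\ge\gamma_1/h$, then for all $1\le q\le\infty$
\begin{align}
\norm{g-f_h^K}_{L^q(\K)}&\le c_1e^{-\gamma/h}+c_0\norm{\ell}_{L^q(\Omega)},\label{eq:main}\\
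\norm{g-f}_{L^q(\K)}&\le c_2h^p+c_0\norm{\ell}_{L^q(\Omega)}.\label{eq:main2}
\end{align}
\item Let $\gamma>\gamma^*$ and $D\ge1$. There are a bounded domain $\K\subset\R^D$ and constants $c,h_0$ with the following property. For every $0<h<h_0$ and every $I$, there exist a $(Q,r)$-analytic field $f$ and a $(Q,r,I)$-analytic tanh network $g$ on $\Omega$ such that
\begin{equation}\label{eq:lower}
\inf_{K\ge0}\norm{g-f_h^K}_{L^1(\K)}>e^{c/h}\big(e^{-\gamma/h}+\norm{\ell}_\Omega\big).
\end{equation}
\end{enumerate}
\end{theorem}

By the Cauchy--Schwarz inequality, part (i) gives \eqref{eq:old} with $h^{2/5}$ replaced by $h$. Part (ii) shows that no choice of the indices $K(h)$, $I(h)$ and of the constants gives a rate above $\gamma^*$. Optimality refers to estimates that, like \eqref{eq:old}, hold for all domains and all fields in the given classes. It makes no assertion about the network selected by a particular optimizer.

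The next theorem covers networks with less smoothness.

\begin{theorem}\label{thm:rough}
Let $0<\gamma<\omega\tau$ and $K=\lceil\gamma/h\rceil$. There are constants $\gamma_2,h_0,c_0,c_1,c_3$ such that the following hold for $0<h<h_0$, $1\le q\le\infty$ and every $f$ that is $(Q,r)$-analytic on $\Omega$.
\begin{enumerate}[(i)]
\item If $g$ is $(Q,r,I)$-analytic on $\Omega$ with $1\le I\le\gamma_2/h$, then
\[
\norm{g-f_h^K}_{L^q(\K)}\le(c_3Ih)^I+c_1e^{-\gamma/h}+c_0\norm{\ell}_{L^q(\Omega)} .
\]
\item If also $\gamma<\mu T$, then every Borel measurable $g$ satisfies
\[
\norm{g-f_h^K}_{L^q(\K)}\le c_1e^{-\gamma/h}\big(1+\norm{g}_{L^q(\Omega)}\big)+c_0\norm{\ell}_{L^q(\Omega)} .
\]
\end{enumerate}
\end{theorem}

The proof of \eqref{eq:old} takes $I$ of order $h^{-2/5}$. For that choice, part (i) gives the remainder $\exp(-ch^{-2/5}\ln(1/h))$. Part (ii) applies to ReLU networks. Its mechanism is the boundary-layer decay established on grids in \cite{liugu}; what we add is the comparison with the IMDE at the exact rate.

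\begin{theorem}\label{thm:sample}
Let $\gamma$, $K$ and $\gamma_1$ be as in Theorem~\ref{thm:main}(i). Let $x_1,\dots,x_N$ be independent samples from a probability density on $\Omega$ that is bounded below by $c_{\inf}>0$. There are constants $h_0,C_0,C_1,C_2$, depending also on $c_{\inf}$, such that the following holds for $0<h<h_0$ and $0<\delta<1$. If
\[
N\ge C_2\,h^{-D}\ln\frac1{h\delta},
\]
then with probability at least $1-\delta$, all $f$ and $g$ as in Theorem~\ref{thm:main}(i) satisfy
\begin{equation}\label{eq:sample}
\norm{g-f_h^K}_{L^2(\K)}\le C_1e^{-\gamma/h}+C_0\,\mathcal L_{h,N}(g)^{1/2}.
\end{equation}
If in addition $g$ minimizes $\mathcal L_{h,N}$ over a class $\mathcal M$, then $\mathcal L_{h,N}(g)^{1/2}$ may be replaced by the approximation error $\inf_{\hat g\in\mathcal M}\norm{\hat g-f_h^K}_{\B(\Omega,MhQ)}$.
\end{theorem}

For comparison, the term $N^{-1/(2D)}$ of \cite{zwt} falls below $e^{-\gamma/h}$ only when $N\ge e^{2D\gamma/h}$.

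\subsection{The necessity of the assumptions}

In the following examples $f$ is constant, so $f_h^K=f$ for every $K$. The step $h$ is small.

\begin{example}[Number of derivatives]
Suppose that $\sigma(e^{i\varphi})=0$ with $0<\varphi\le\pi$. For $0\le I\le2\varphi\tau/h$ put
\[
f=\frac Q2e_1,\qquad g=f+\frac Q2\,I!\Big(\frac h{2\varphi\tau}\Big)^I\cos\Big(\frac{2\varphi x_1}{Qh}\Big)e_1 .
\]
Then $\ell=0$. The sequence $k!(h/(2\varphi\tau))^k$ is nonincreasing for $k\le I$, so $g$ is $(Q,r,I)$-analytic. The error in $L^1(\K)$ is at least $(cIh)^I$ if $I\ge1$, and at least $c$ if $I=0$. For such methods, Theorem~\ref{thm:rough}(i) is thus sharp up to the value of $c_3$, and a remainder $e^{-\gamma/h}$ requires $I\ge c/h$.
\end{example}

\begin{example}[The rate without smoothness]
Let $\mu T<\gamma'<\gamma$, and take $\lambda\in\Lambda$ with $|\re\lambda|=\mu$. Choose $Q'<Q$ and $\kappa>0$ with $\mu(R+\kappa)/Q'<\gamma'$. Put
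\[
\K=\{\norm x<\kappa\},\qquad f=Q'e_1,\qquad g=f+e^{-\gamma'/h}\re\big(e^{\lambda x_1/(Q'h)}\big)e_1 .
\]
Then $\ell=0$, $\norm g_\Omega\le Q$ and $\norm{g-f}_{L^1(\K)}\ge che^{-\gamma'/h}$. Together with Theorem~\ref{thm:main}(ii), this shows that the threshold $\min\{\omega\tau,\mu T\}$ in Theorem~\ref{thm:rough}(ii) is exact.
\end{example}

\begin{example}[Number of samples]
Let $f=0$, take any $N$ sample points, and put $n=\lceil N^{1/D}\rceil$. Some nonzero real polynomial $P$ of degree at most $n$ in each variable vanishes at all the points. Scale it so that its supremum over the polydiscs of radius $r$ centered in $\Omega$ equals $Q$. Then $g=Pe_1$ is $(Q,r,I)$-analytic for all $I$, and $\mathcal L_{h,N}(g)=0$. Expanding $P$ in Legendre polynomials on a cube inside $\K$ gives $Q\le C^n\norm{P}_{L^2(\K)}$. Hence \eqref{eq:sample} requires $N\ge ch^{-D}$.
\end{example}

\subsection{Proofs}

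The argument has four stages. We first reduce the problem to bounded holomorphic functions of time. We then invert $b(h\partial)$ along admissible paths, which proves Theorem~\ref{thm:main}(i). Next we construct the examples for Theorem~\ref{thm:main}(ii). Theorems~\ref{thm:rough} and \ref{thm:sample} come last. Throughout, $h$ is sufficiently small.

\begin{lemma}\label{lem:orbit}
Let $f$ be $(Q,r)$-analytic on $\Omega$, let $x\in\K$, and let $F,Y$ be given by \eqref{eq:FY}. Then $F$ extends holomorphically to $S$ with $\norm F_S\le Q$. If $g$ is $(Q,r,I)$-analytic on $\Omega$, then
\begin{equation}\label{eq:Yk}
\norm{Y^{(k)}}_J\le(k+1)!\,Q\tau^{-k},\qquad 0\le k\le I .
\end{equation}
Moreover, for $t\in J$ and every measurable $w$,
\begin{equation}\label{eq:jac}
\norm{w\circ\phi_t}_{L^q(\K)}\le e^{DR/r}\norm{w}_{L^q(\B(\K,Q|t|))}.
\end{equation}
\end{lemma}

\begin{proof}
For $y\in\Omega$, Picard iteration shows that $\phi_z(y)$ is holomorphic in $|z|<\tau$, with $\norm{\phi_z(y)-y}\le Q|z|$. Consequently $\phi_t(x)\in\B(\K,Q|t|)\subset\Omega$ for $t\in J$. The extensions of $F$ to the discs $|z-t|<\tau$, $t\in J$, agree on the real axis and hence on overlaps. These discs cover $S$.

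The derivative $Y^{(k)}(t)$ does not change when $g$ is replaced by its Taylor polynomial of degree $k$ at $y=\phi_t(x)$. This polynomial is bounded by $(k+1)Q$ on $\CB(y,r)$, so Cauchy's estimate in the time variable gives \eqref{eq:Yk}. Finally, $|\operatorname{div}f|\le DQ/r$ on $\Omega$, and \eqref{eq:jac} follows from Liouville's formula.
\end{proof}

The function $\Xi_K(h\partial)F$ may be exponentially large near $\partial S$. The next lemma provides a bounded substitute.

\begin{lemma}\label{lem:W}
Let $0<\gamma<\omega\tau$, $K=\lceil\gamma/h\rceil$ and $0<\tau_0<\tau$. For $F$ as in Lemma~\ref{lem:orbit}, there is an entire function $W$ with $\norm W_{S_{\tau_0}}\le C$ and
\[
\norm{W(0)-f_h^K(x)}+\norm{b(h\partial)W-a(h\partial)F}_{[-T,T-Mh]}\le Ce^{-\gamma/h}.
\]
Furthermore, $\norm{f_h^K-f}_\K\le Ch^p$, and the residual of $f_h^K$ is at most $Ce^{-\gamma/h}$ on $\Omega$.
\end{lemma}

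\begin{proof}
Choose $\omega_1<\omega$ and $\tau_1\in(\tau_0,\tau)$ with $\omega_1\tau_1>\gamma$. Since $\sum|\xi_k|\omega_1^k<\infty$,
\begin{equation}\label{eq:Xi}
\begin{aligned}
|\Xi(z)-\Xi_K(z)|&\le C(|z|/\omega_1)^K&&\text{for }|z|\le\omega_1,\\
|\Xi_K(z)|&\le C(|z|/\omega_1)^K&&\text{for }|z|\ge\omega_1.
\end{aligned}
\end{equation}
By Stirling's formula, for each fixed $\gamma'>\gamma$,
\begin{equation}\label{eq:stir}
K!\,(h/\gamma')^K\le Ce^{-\gamma/h}.
\end{equation}
Define
\[
W(z)=\frac1{2\pi}\int_{\partial S_{\tau_1}}\int_0^{\omega_1/h}\Xi(hs\nn)F(\zeta)e^{s\nn(z-\zeta)}\,ds\,|d\zeta| .
\]
On $S_{\tau_0}$ the integrand is at most $Ce^{-s(\tau_1-\tau_0)}$, so $W$ is uniformly bounded there. By \eqref{eq:orbit}, \eqref{eq:super}, \eqref{eq:Xi} and \eqref{eq:stir},
\[
\norm{W(0)-f_h^K(x)}\le C\int_0^\infty(hs/\omega_1)^Ke^{-s\tau_1}\,ds\le Ce^{-\gamma/h}.
\]
Let $F_1$ be the part $s>\omega_1/h$ of the representation \eqref{eq:super} of $F$ on $S_{\tau_1}$. Then $\norm{F_1}_J\le Ce^{-\omega_1\tau_1/h}$. Since $b\,\Xi=a$, we have $a(h\partial)F-b(h\partial)W=a(h\partial)F_1$. This proves the claims about $W$.

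Cauchy's estimate gives $\norm{f_h^K-f}_\K\le C\sum_{k=p}^Kk!(h/(\omega_1\tau))^k$. The ratio of consecutive terms is at most $(\gamma+h)/(\omega_1\tau)$, which stays below a constant less than $1$. So the sum is $\mathcal O(h^p)$.

Finally, the residual of $f_h^K$ at $y\in\Omega$ is obtained by applying $\Psi(h\partial)$, with $\Psi=a-b\,\Xi_K$, to $f(\phi_z(y))$ at $z=0$. By \eqref{eq:Xi}, $|\Psi(z)|\le C(|z|/\omega_1)^Ke^{M|z|}$ on $\C$. Now use \eqref{eq:disc} with $\varrho=\tau_1$, followed by \eqref{eq:stir}.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $Y$ satisfy \eqref{eq:Yk} with $I\ge1$, and let $0<\tau_0<\tau$. There is a holomorphic function $\widetilde Y$ on $S_{\tau_0}$ with $\norm{\widetilde Y}_{S_{\tau_0}}\le C$ and $\norm{\widetilde Y-Y}_J\le CI^2(\tau_0/\tau)^I$.
\end{lemma}

\begin{proof}
Let $t=t(z)$ be the point of $J$ nearest to $z$, and put $V(z)=\sum_{k<I}Y^{(k)}(t)(z-t)^k/k!$. This function is Lipschitz on $S_{\tau_0}$, is bounded by $Q\sum_{k\ge0}(k+1)(\tau_0/\tau)^k$, and equals $Y$ on $J$. It is holomorphic for $|\re z|>T$. For $|\re z|<T$ the derivative in $t$ telescopes, and
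\[
\bar\partial V(z)=\frac{Y^{(I)}(t)(z-t)^{I-1}}{2\,(I-1)!}.
\]
Thus $\norm{\bar\partial V}\le CI^2(\tau_0/\tau)^I$ almost everywhere. With $dA$ the area measure, take
\[
\widetilde Y(z)=V(z)-\frac1\pi\int_{S_{\tau_0}}\frac{\bar\partial V(\zeta)}{z-\zeta}\,dA(\zeta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:G}
The function $G$ is subharmonic in $S$ and positive off $J$. It has the following properties.
\begin{enumerate}[(a)]
\item $|\im z|/\tau\le G(z)\le|z|/\tau_*$.
\item $G(z)\ge G(i\im z)$.
\item $G(z)/|\im z|$ has a finite positive limit as $z\to0$ with $z\notin J$.
\end{enumerate}
Moreover, $\Gamma(\lambda)\ge\max\{|\lambda|\tau_*,\,|\re\lambda|T\}$.
\end{lemma}

\begin{proof}
Positivity and the lower bound in (a) follow from the maximum principle. At points of $J$ the sub-mean inequality is trivial, so $G$ is subharmonic.

Write $z=T\cosh(\eta+i\varphi)$ with $\eta\ge0$. The function $\eta$ is continuous, is harmonic off $J$, and vanishes on $J$. Also
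\[
\dist(z,J)\le|z-T\cos\varphi|\le T\sinh\eta\le|z| .
\]
Hence $\eta\ge\arsinh(\tau/T)$ on $\partial S$, and $G\le\eta/\arsinh(\tau/T)\le|z|/\tau_*$.

For (b), fix $s>0$ and let $z^*=2s-\bar z$. If $\re z\ge s$, then $z^*$ has the same imaginary part as $z$ and is no farther from $J$. The function $G(z^*)-G(z)$ is therefore harmonic on $\{z\in S:\re z>s,\ z^*\notin J\}$. It is nonpositive on the boundary of this set, hence also inside. Taking $s=\re z/2$ proves (b) for $\re z>0$, and the general case follows by symmetry.

For (c), Schwarz reflection extends $G$ from an upper half-disc at $0$ to a harmonic function that is odd in $\im z$. Its quotient by $\im z$ is continuous, and is at least $1/\tau$ by (a). Since $G(\bar z)=G(z)$, this proves (c).

The two bounds on $\Gamma$ come from the segment in the direction $\bar\lambda$ and from a segment of the real axis.
\end{proof}

The following lemma is the core of the upper bound. It recovers $u(0)$ from the values of $b(h\partial)u$ at real times, with weights that stay bounded as $h\to0$.

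\begin{lemma}\label{lem:stab}
Let $0<\gamma<\inf_\Lambda\Gamma$. There are $\vartheta\in(0,1)$, $\tau_0\in(0,\tau)$, and complex measures $\nu_h$ on $\vartheta J$ of total variation at most $C$, such that
\begin{equation}\label{eq:recon}
\Big|u(0)-\int b(h\partial)u\,d\nu_h\Big|\le Ce^{-\gamma/h}\norm u_{S_{\tau_0}}
\end{equation}
for every bounded holomorphic $u:S_{\tau_0}\to\C$.
\end{lemma}

\begin{proof}
Choose $\vartheta<1$ with $\gamma/\vartheta<\inf_\Lambda\Gamma$, and choose $\tau_0\in(\vartheta\tau,\tau)$. Then $\vartheta\overline S+[0,Mh]\subset S_{\tau_0}$. Put
\[
v=b(h\partial)u,\qquad \epsilon=\norm v_{\vartheta J}+e^{-\gamma/h}\norm u_{S_{\tau_0}} .
\]
We first prove that $|u(0)|\le C\epsilon$. We have $|v|\le\epsilon$ on $\vartheta J$ and $|v|\le C\epsilon e^{\gamma/h}$ on $\vartheta\overline S$. The maximum principle for $\ln|v|$ gives
\begin{equation}\label{eq:two}
|v(z)|\le C\epsilon\,e^{\gamma G(z/\vartheta)/h},\qquad z\in\vartheta\overline S .
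\end{equation}
Let $\varrho=\vartheta\tau_*$, $L=2e\gamma/\varrho$ and $n=\lfloor\gamma/h\rfloor$. Subtracting the principal parts at the finitely many zeros of $b$ in $|z|\le L$, we write
\[
\frac1{b(z)}=\sum_{\lambda,j}\frac{c_{\lambda,j}}{(z-\lambda)^j}+H(z),\qquad H(z)=\sum_{k\ge0}d_kz^k,\qquad\sum_k|d_k|L^k<\infty .
\]
Here $j$ runs from $1$ to the multiplicity of $\lambda$, so $b_{\lambda,j}(z)=b(z)/(z-\lambda)^j$ is an averaging symbol. Let $H_n=\sum_{k\le n}d_kz^k$, and define a symbol $\Psi$ by
\begin{equation}\label{eq:split}
1=\sum_{\lambda,j}c_{\lambda,j}b_{\lambda,j}+H_nb+\Psi .
\end{equation}
We apply \eqref{eq:split} to $u$ at $0$ and estimate the three contributions.

\emph{The poles.} Fix $\lambda$. Take a $(\lambda,\gamma')$-admissible path with $\gamma'>\gamma/\vartheta$, and dilate it by $\vartheta$. Let $z_1$ be the endpoint of the dilated path, and let $s$ be arc length from $0$. The function $\re(\lambda z)$ is a positive multiple of $s$ on the first edge, and has a positive minimum on the other edges. Therefore, along the path,
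\begin{equation}\label{eq:gap}
\re(\lambda z)-\gamma G(z/\vartheta)\ge\Big(1-\frac\gamma{\vartheta\gamma'}\Big)\re(\lambda z)\ge cs .
\end{equation}
Set $w_0=e^{-\lambda z/h}v$ and $w_j=e^{-\lambda z/h}\,b_{\lambda,j}(h\partial)u$. Then $hw_j'=w_{j-1}$, and Taylor's formula along the path reads
\[
w_j(0)=\sum_{k=0}^{j-1}\frac{(-z_1/h)^k}{k!}w_{j-k}(z_1)+\frac1h\int_{z_1}^0\frac{(-z/h)^{j-1}}{(j-1)!}w_0(z)\,dz .
\]
Since $G(z_1/\vartheta)=1$, inequality \eqref{eq:gap} gives
\[
|w_{j-k}(z_1)|\le Ce^{-\re(\lambda z_1)/h}\norm u_{S_{\tau_0}}\le C\epsilon e^{-c/h}.
\]
By \eqref{eq:two} and \eqref{eq:gap}, the integral term is at most $C\epsilon\int_0^\infty(s/h)^{j-1}e^{-cs/h}\,ds/h\le C\epsilon$. Hence $|b_{\lambda,j}(h\partial)u(0)|\le C\epsilon$.

\emph{The polynomial part.} By \eqref{eq:two} and Lemma~\ref{lem:G}(a), $|v(z)|\le C\epsilon e^{\gamma|z|/(\varrho h)}$ for $|z|\le\varrho$. For $1\le k\le n$, Cauchy's estimate on the circle of radius $kh\varrho/\gamma\le\varrho$ gives
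\[
h^k|v^{(k)}(0)|\le C\epsilon\,k!\,e^k\Big(\frac\gamma{k\varrho}\Big)^k\le C\epsilon L^k .
\]
The final bound also holds for $k=0$. Thus $|H_n(h\partial)v(0)|\le C\epsilon$.

\emph{The remainder.} We have $|\Psi(z)|\le C(|z|/L)^ne^{M|z|}$ on $\C$. For $|z|\le L$ this follows from $\Psi=(H-H_n)b$, and for $|z|\ge L$ from \eqref{eq:split}. Once $Mh\le\varrho/2$, estimate \eqref{eq:disc} yields
\[
|\Psi(h\partial)u(0)|\le C\Big(\frac{2nh}{L\varrho}\Big)^n\norm u_{S_{\tau_0}}\le Ce^{-n}\norm u_{S_{\tau_0}}\le C\epsilon .
\]

This proves $|u(0)|\le C\epsilon$. Now equip $C(\vartheta J)\times H^\infty(S_{\tau_0})$ with the norm $\norm v_{\vartheta J}+e^{-\gamma/h}\norm u_{S_{\tau_0}}$. On the subspace of pairs $(b(h\partial)u,u)$, the functional $u(0)$ has norm at most $C$. Extend it by the Hahn--Banach theorem. By the Riesz representation theorem, its restriction to the first factor is a measure $\nu_h$. Its restriction to the second factor is bounded by the right-hand side of \eqref{eq:recon}.
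\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\vartheta,\tau_0,\nu_h$ from Lemma~\ref{lem:stab}, and put $\gamma_1=\max\{\gamma,\,2\gamma/\ln(\tau/\tau_0)\}$. We may assume $I=\lceil\gamma_1/h\rceil$. Fix $x\in\K$, and let $u=\widetilde Y-W$, with $W$ and $\widetilde Y$ from Lemmas~\ref{lem:W} and \ref{lem:ext}. Then $\norm u_{S_{\tau_0}}\le C$ and $\norm{\widetilde Y-Y}_J\le Ce^{-\gamma/h}$. By \eqref{eq:orbit} and Lemma~\ref{lem:W},
\begin{equation}\label{eq:u}
u(0)=g(x)-f_h^K(x)+\mathcal O(e^{-\gamma/h}),\qquad
b(h\partial)u(t)=-\ell(\phi_t(x))+\mathcal O(e^{-\gamma/h}),
\end{equation}
uniformly for $x\in\K$ and $t\in[-T,T-Mh]$. Applying \eqref{eq:recon} to each component of $u$, we obtain the pointwise estimate
\[
\norm{g(x)-f_h^K(x)}\le Ce^{-\gamma/h}+\int_{\vartheta J}\norm{\ell(\phi_t(x))}\,d|\nu_h|(t).
\]
The measure does not depend on $x$. Minkowski's inequality and \eqref{eq:jac} therefore give
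\begin{equation}\label{eq:inner}
\norm{g-f_h^K}_{L^q(\K)}\le c_1e^{-\gamma/h}+c_0\norm\ell_{L^q(\B(\K,\vartheta R))}.
\end{equation}
This implies \eqref{eq:main}. The bound $\norm{f_h^K-f}_\K\le Ch^p$ then gives \eqref{eq:main2}.
\end{proof}

We turn to the lower bound. When no admissible path exists, the homogeneous solution $e^{\lambda z/h}$ can be approximated on $J$ by a function of controlled size on $S$.

\begin{lemma}\label{lem:mode}
Let $\lambda\ne0$ and $\gamma>\Gamma(\lambda)$. There are holomorphic functions $u_h$ on $S$ with
\[
\norm{u_h}_{L^2(S)}\le Ce^{\gamma/h},\qquad \sup_{t\in J}|u_h(t)-e^{\lambda t/h}|\le Ce^{-c/h}.
\]
\end{lemma}

\begin{proof}
Let $Z=\{z\in\overline S:\re(\lambda z)\ge\gamma G(z)\}$. We claim that $J\cup Z$ is a disjoint union of compact sets $E'$ and $E''$ with $J\subset E'\subset S$. Fix $\gamma'\in(\Gamma(\lambda),\gamma)$.

Suppose first that $\re\lambda=0$. By symmetry we may assume $\re(\lambda z)=|\lambda|\im z$. The segment $[0,i\tau]$ is not $(\lambda,\gamma')$-admissible, so some $y_0\in(0,\tau]$ satisfies
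\[
|\lambda|y_0\le\gamma'G(iy_0)<\gamma G(iy_0)\le\gamma .
\]
By Lemma~\ref{lem:G}(b), $Z$ misses the line $\im z=y_0$. It also misses the part of $\partial S$ below that line. Let $E'$ and $E''$ be the parts of $Z$ below and above the line.

Now suppose that $\re\lambda\ne0$. Then $Z\setminus\{0\}$ lies in the relatively open set
\[
O=\{z\in\overline S:\re(\lambda z)>\gamma'G(z)\}.
\]
Let $O'$ consist of the points of $O$ that can be reached by a polygonal path starting at $0$ and then staying in $O$. As $\overline S$ is convex, both $O'$ and $O\setminus O'$ are relatively open. Since $\gamma'>\Gamma(\lambda)$, the set $O'$ misses $\partial S$. Every nonzero point of $Z\cap J$ belongs to $O'$, by a real segment. If $z\in Z\setminus J$ is close enough to $0$, Lemma~\ref{lem:G}(c) gives
\[
\gamma'G(sz)<s\gamma G(z)\le\re(\lambda sz),\qquad0<s\le1,
\]
so again $z\in O'$. Hence $Z'=Z\cap(O'\cup\{0\})$ is open and closed in $Z$, and it contains $Z\cap J$. Take $E'=J\cup Z'$ and $E''=Z\setminus Z'$. The claim is proved.

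Choose a smooth $\chi$ with compact support in $S\setminus E''$, such that $0\le\chi\le1$ and $\chi=1$ near $E'$. The support of $\bar\partial\chi$ is compact and misses $Z$. So $\re(\lambda z)-\gamma G(z)\le-\delta$ there, for some $\delta>0$. By (H), the equation $\bar\partial w=e^{\lambda z/h}\bar\partial\chi$ has a solution with
\begin{equation}\label{eq:dbar}
\int_S|w|^2e^{-2\gamma G/h}\,dA\le Ce^{-2\delta/h}.
\end{equation}
The function $u_h=\chi e^{\lambda z/h}-w$ is holomorphic. The maximum of $\re(\lambda z)$ on $\supp\chi$ is attained at a boundary point of this set. That point is not in $Z$, so the maximum is less than $\gamma$. Together with \eqref{eq:dbar} and $G\le1$, this bounds $\norm{u_h}_{L^2(S)}$.

On a fixed neighborhood of $J$ we have $\chi=1$ and $\gamma G\le\delta/2$. There $w$ is holomorphic and has $L^2$ norm at most $Ce^{-\delta/(2h)}$. The mean value property gives the second estimate.
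\end{proof}

The next lemma excludes an exceptionally good choice of the truncation index.

\begin{lemma}\label{lem:div}
If $\omega<\omega_2<\infty$, there are distinct $y_1,\dots,y_n\in(\omega,\omega_2)$ such that
\[
\inf_{K\ge0}\ \max_j|(\Xi-\Xi_K)(iy_j)|>0 .
\]
\end{lemma}

\begin{proof}
Decrease $\omega_2$ so that $\Xi$ has no pole in $\omega<|z|\le\omega_2$. Let $\Pi$ be the monic polynomial whose zeros are the poles of $\Xi$ on $|z|=\omega$, with multiplicities. Its degree $n$ is at least $1$. Put $\mathcal V=\{P/\Pi:\deg P<n\}$. Then $\Xi=\Phi+H$, where $0\ne\Phi\in\mathcal V$ and $H$ is holomorphic on $|z|\le\omega_2$.

Choose the $y_j$ so that none of the countably many nonzero meromorphic functions $\Xi-\Xi_K$ vanishes at $iy_j$. The largest modulus at the $n$ points $iy_j$ is a norm on $\mathcal V$. The operator $\mathcal Sv=(v-v(0))/z$ maps $\mathcal V$ to itself. An eigenvector with eigenvalue $s$ is a multiple of $1/(1-sz)$, so all eigenvalues have modulus $1/\omega$. Hence $\norm{\mathcal S^{K}\Phi}^{1/K}\to1/\omega$.

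The Taylor remainder of $\Phi$ after degree $K$ is $z^{K+1}\mathcal S^{K+1}\Phi$. Its largest modulus at the points $iy_j$ therefore tends to infinity, while the remainder of $H$ tends to zero. So the maxima in the statement are positive and tend to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We first construct holomorphic examples that depend only on the coordinate $x_1$. By \eqref{eq:gstar} there are two cases.

\emph{Case 1: $\gamma>\Gamma(\lambda)$ for some $\lambda\in\Lambda$.} Choose $\gamma'>\Gamma(\lambda)$, $\vartheta>1$ and $\gamma''$ with $\vartheta\gamma'<\gamma''<\gamma$. Apply Lemma~\ref{lem:mode} with $\gamma'$, and set
\[
U(z)=\tfrac12\Big(u_{h/\vartheta}(z/\vartheta)+\overline{u_{h/\vartheta}(\bar z/\vartheta)}\Big).
\]
This function is holomorphic on $\vartheta S$, and is $\mathcal O(e^{\vartheta\gamma'/h})$ on each compact subset. On $\vartheta J$ it is real and equals $\re e^{\lambda t/h}+\mathcal O(e^{-c/h})$. Choose $Q'\in(Q/\vartheta,Q)$ and $\kappa>0$ with $(R+\kappa)/Q'<\vartheta T$. Put
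\[
\K=\{\norm x<\kappa\},\qquad f=Q'e_1,\qquad g=f+e^{-\gamma''/h}\,U(x_1/Q')\,e_1 .
\]
For $x\in\CB(\Omega,r)$, the point $x_1/Q'$ stays in a compact subset of $\vartheta S$. Hence $\norm g_{\CB(\Omega,r)}\to Q'$ as $h\to0$. Since $b(\lambda)=0$, we have $\norm\ell_\Omega\le Ce^{-(\gamma''+c)/h}$. On the other hand, $f_h^K=f$ for all $K$, and $U(t)\ge1/2$ when $|t|/h$ is small. So
\[
\norm{g-f_h^K}_{L^1(\K)}\ge che^{-\gamma''/h},
\]
and \eqref{eq:lower} follows with a smaller $c$.

\emph{Case 2: $\gamma>\omega\tau$.} Choose $\omega_2>\omega$, $\tau'>\tau$ and $\gamma''$ with $\omega_2\tau'<\gamma''<\gamma$. Then choose $Q'<Q$ and $r'$ with $r<r'<Q'\tau'$. With $y_j$ from Lemma~\ref{lem:div}, define for real $t$
\[
F(t)=Q'+e^{-\gamma''/h}\sum_j\cos(y_jt/h),\qquad
Y(t)=Q'+e^{-\gamma''/h}\sum_j\re\big(\Xi(iy_j)e^{iy_jt/h}\big),
\]
and let $X(t)=\int_0^tF$. These functions extend to entire functions. On the strip $|\im t|\le\tau'$, the differences $F-Q'$, $Y-Q'$ and $X-Q't$ tend uniformly to $0$. Since $\re X'>0$, the map $X$ is injective on this strip. By Rouch\'e's theorem its image contains the strip $|\im x_1|<r'$. Let $\K=\{\norm x<1\}$ and
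\[
f(x)=F(X^{-1}(x_1))\,e_1,\qquad g(x)=Y(X^{-1}(x_1))\,e_1 .
\]
Both fields are real on $\R^D$, and are holomorphic and bounded by $Q'+o(1)$ on $\CB(\Omega,r)$. The first coordinate of every orbit is a time shift of $X$. As $b\,\Xi=a$, identity \eqref{eq:orbit} gives $\ell=0$. At $x_1=X(t)$ it also gives
\[
g-f_h^K=e^{-\gamma''/h}\sum_j\re\big(d_je^{iy_jt/h}\big)e_1,\qquad d_j=(\Xi-\Xi_K)(iy_j).
\]
Test the sum against $e^{-iy_kt/h}$ on a fixed small interval $[-\delta,\delta]$, where $|d_k|$ is maximal. This shows that its $L^1$ norm there is at least $(\delta-Ch)\max_j|d_j|$. By Lemma~\ref{lem:div}, $\norm{g-f_h^K}_{L^1(\K)}\ge ce^{-\gamma''/h}$ uniformly in $K$. This proves \eqref{eq:lower}.

In both cases, Cauchy's estimate in $x_1$ shows that $g$ is $(Q'',r,I)$-analytic for some $Q''<Q$ and all $I$. Fix $h$ and $I$. By (P), we may approximate $g$ by a tanh network in the $C^I$ norm, on a compact $x_1$-interval containing all arguments that occur in the residual on $\Omega$. A sufficiently close approximation is $(Q,r,I)$-analytic and preserves the strict inequality \eqref{eq:lower}.
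\end{proof}

For Theorem~\ref{thm:rough} we need an approximate inverse of $\sigma$. For a Laurent polynomial $A=\sum A_j\zeta^j$, write $|A|_1=\sum|A_j|$.

\begin{lemma}\label{lem:bez}
For each $I\ge1$ there are Laurent polynomials $A$ and $B$, with exponents in $[-CI,CI]$, such that
\[
1=A(\zeta)\sigma(\zeta)+B(\zeta)(\zeta-1)^I,\qquad|A|_1\le C,\qquad|B|_1\le C^I .
\]
\end{lemma}

\begin{proof}
Let $s=-(\zeta-1)^2/(4\zeta)$, which maps the unit circle onto $[0,1]$. Choose $\delta\in(0,1/3)$ so that $|1-\sigma|\le1/2$ on the arc $s\le3\delta$. Let $\chi$ equal $1$ on $[0,\delta]$, equal $0$ on $[2\delta,1]$, and be linear in between. For $n=n_0I$, with a large fixed integer $n_0\ge1/\delta$, put
\[
P(s)=\sum_{k=0}^n\chi(k/n)\binom nks^k(1-s)^{n-k},\qquad A=P(s)\sum_{k=0}^{I-1}(1-\sigma)^k .
\]
The derivative $P'$ is the Bernstein sum of degree $n-1$ with coefficients $n\chi((k+1)/n)-n\chi(k/n)$. So $0\le P\le1$ and $|P'|\le1/\delta$ on $[0,1]$. In both sums the coefficients vanish for $k\ge2\delta n$. Hoeffding's inequality then gives $P+|P'|\le Ce^{-2\delta^2n}$ for $s\ge3\delta$.

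The second factor of $A$ and its derivative are bounded by $C$ on the arc $s\le3\delta$, and by $C^I$ on the whole circle. For $n_0$ large, $A$ and $A'$ are therefore bounded on the circle uniformly in $I$. Parseval's identity and the Cauchy--Schwarz inequality give $|A|_1\le C$.

We have $1-A\sigma=1-P+P(1-\sigma)^I$, and $1-P$ is divisible by $s^I$. Hence $B=(1-A\sigma)/(\zeta-1)^I$ is a Laurent polynomial with exponents of size $\mathcal O(I)$. On $|\zeta|=2$ we have $|B|\le|1-A\sigma|\le C^I$, and Cauchy's estimates give $|B|_1\le C^I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Fix $x\in\K$, take $W$ from Lemma~\ref{lem:W} with $\tau_0=\tau/2$, and let $u=Y-W$ on $J$. Then \eqref{eq:u} holds. An identity $1=A\sigma+E$ between Laurent polynomials gives
\begin{equation}\label{eq:grid}
u(0)=\sum_jA_j\,b(h\partial)u(jh)+\sum_jE_j\,u(jh),
\end{equation}
provided that all the times involved lie in $J$.

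For (i), take $A$ and $E=B(\zeta-1)^I$ from Lemma~\ref{lem:bez}. The times lie in $J$ if $Ih\le\gamma_2$ and $\gamma_2$ is small. The last sum in \eqref{eq:grid} is a combination of $I$-th differences of $u$. By \eqref{eq:Yk} and Cauchy's estimate for $W$, its norm is at most
\[
|B|_1h^I\norm{u^{(I)}}_J\le(CIh)^I .
\]

For (ii), $1/\sigma$ is holomorphic in $e^{-\mu}<|\zeta|<e^\mu$, so its Laurent coefficients satisfy $\sum|A_j|e^{\gamma|j|/T}<\infty$. Let $A$ be the part of this series with $|j|\le n:=\lfloor T/h\rfloor-M$. Then $|A|_1\le C$. The Laurent polynomial $E=1-A\sigma$ has exponents in $[-n,n+M]$, and $|E|_1\le Ce^{-\gamma/h}$. Also $\norm{u(jh)}\le\norm{g(\phi_{jh}(x))}+C$.

In both cases, insert \eqref{eq:u} into \eqref{eq:grid}, take $L^q(\K)$ norms, and use \eqref{eq:jac}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Again take $I=\lceil\gamma_1/h\rceil$, so that $I\ge\max\{D,\gamma/h\}$. By \eqref{eq:inner}, it suffices to bound $\ell$ in $L^2(\B(\K,\vartheta R))$. In this proof, $L^2$ norms are formed with $\norm\cdot_2$.

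\emph{Derivatives of the residual.} Fix $\vartheta'\in(\vartheta,1)$ and $x\in\B(\K,\vartheta'R)$, so that $\phi_{mh}(x)\in\Omega$ for $0\le m\le M$. For $y\in\CB(x,r/4)$, the map $\phi_{mh}(y)$ is holomorphic and $\norm{\phi_{mh}(y)-y}\le MhQ\le r/8$. In the $m$-th term of $\ell$, replace $g$ by its Taylor polynomial of degree $I$ at $\phi_{mh}(x)$. This polynomial is bounded by $2Q$ on the complex ball of radius $r/2$. Since $\sum\alpha_m=0$, the modified residual is bounded by $C$ on $\CB(x,r/4)$. It has the same derivatives at $x$ as $\ell$ up to order $I$. Hence $\norm{\partial_j^k\ell(x)}\le Ck!(4/r)^k$ for $k\le I$.

Convolving an indicator function with $I$ smooth bumps of radius $c/I$ gives an Ehrenpreis cutoff $\chi$. It satisfies $0\le\chi\le1$, equals $1$ on $\B(\K,\vartheta R)$, is supported in $\B(\K,\vartheta'R)$, and obeys $|\partial_j^k\chi|\le(CI)^k$ for $k\le I$. By Leibniz's rule, $w=\chi\ell$ satisfies $\norm{\partial_j^Iw}_{L^2}\le(CI)^I$.

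\emph{A sampling inequality.} Partition $\R^D$ into cubes of side $\varepsilon$, and pick any point $z_i$ in the $i$-th cube. The Sobolev and Poincar\'e inequalities on each cube give
\[
\norm w_{L^2}^2\le2\varepsilon^D\sum_i\norm{w(z_i)}_2^2+C\sum_{1\le|\mathbf k|\le D}\varepsilon^{2|\mathbf k|}\norm{\partial^{\mathbf k}w}_{L^2}^2 .
\]
For $\eta\in\R^D$ and a suitable $C'$ independent of $I\ge D$,
\[
C\sum_{1\le|\mathbf k|\le D}\eta^{2\mathbf k}\le\frac12+\sum_{j=1}^D(C'\eta_j)^{2I}.
\]
Indeed, the left-hand side is at most $1/2$ near $0$ and is $\mathcal O(|\eta|^{2D})$ elsewhere. Plancherel's theorem now yields
\[
\norm w_{L^2}^2\le4\varepsilon^D\sum_i\norm{w(z_i)}_2^2+(C''I\varepsilon)^{2I}.
\]
Take $\varepsilon=1/(eC''I)$, which is comparable to $h$. The last term is then at most $e^{-2\gamma/h}$.

\emph{The random samples.} The cubes that meet $\supp\chi$ lie in $\Omega$, so there are at most $|\Omega|\varepsilon^{-D}$ of them. By Chernoff's bound, each contains at least $c_{\inf}\varepsilon^DN/2$ samples, except on an event of probability at most
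\[
|\Omega|\varepsilon^{-D}\exp(-c_{\inf}\varepsilon^DN/8).
\]
This is at most $\delta$ if $C_2$ is large, and the event does not involve $f$ or $g$. In each of these cubes, let $z_i$ be the sample at which $\norm\ell_2$ is least. Then $\varepsilon^D\sum_i\norm{w(z_i)}_2^2\le2\mathcal L_{h,N}(g)/c_{\inf}$, and \eqref{eq:sample} follows.

Finally, the last assertion of Lemma~\ref{lem:W} gives, for every $\hat g\in\mathcal M$,
\[
\mathcal L_{h,N}(\hat g)^{1/2}\le Ce^{-\gamma/h}+C\norm{\hat g-f_h^K}_{\B(\Omega,MhQ)} .
\]
After enlarging $C_0$ and $C_1$, this proves the statement about minimizers.
\end{proof}

\section{Examples}\label{sec:ex}

We evaluate $\gamma^*$ for some of the schemes tested in \cite{zwt}. Note that $\tau_*\ge\tau\arsinh1>0.88\,\tau$ when $R\ge r$.

\subsection{Backward differentiation formulas}
For these schemes, and for the explicit Euler method, $\sigma$ is a monomial. Hence $\Lambda=\emptyset$ and $\gamma^*=\infty$, so every exponential rate is attained.

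\subsection{Two-step Adams schemes}
For the Adams--Bashforth scheme, $\sigma=(3\zeta-1)/2$ and $\omega=\ln3$. For the Adams--Moulton scheme, $\sigma=(5\zeta^2+8\zeta-1)/12$ and $\omega=\ln(4+\sqrt{21})\approx2.15$. In both cases $-\omega\in\Lambda$, and every other $\lambda\in\Lambda$ has $|\lambda|\ge\pi$. For $R\ge r$, Lemma~\ref{lem:G} gives $\Gamma(-\omega)\ge\omega\tau$, and $\Gamma(\lambda)\ge0.88\pi\tau>\omega\tau$ for the other zeros. The critical rates for $R\ge r$ are therefore
\[
\gamma^*_{\mathrm{AB2}}=\frac rQ\ln3,\qquad\gamma^*_{\mathrm{AM2}}=\frac rQ\ln\big(4+\sqrt{21}\big).
\]
More generally, if $0<\mu<\infty$ and $\mu R\ge\omega r$, then $\gamma^*=\omega r/Q$. In that case Theorem~\ref{thm:rough}(ii) reaches every rate below $\gamma^*$ for networks that are merely bounded.

\subsection{The trapezoidal rule}
Here $\Lambda=\{(2k+1)\pi i:k\in\mathbb Z\}$ and $\omega=\pi$. A $(-i\pi,\gamma)$-admissible path ends at a height greater than $\gamma/\pi$ and passes through all lower positive heights. By Lemma~\ref{lem:G}(b), such a path exists if and only if the vertical segment is admissible. Hence
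\[
\gamma^*=\pi\inf_{0<y\le\tau}\frac y{G(iy)} .
\]
The strong maximum principle gives $G(iy)>y/\tau$ for $0<y<\tau$, so $\pi\tau_*\le\gamma^*<\pi\tau$. For this scheme the rate is always limited by the homogeneous solutions. Both terms in \eqref{eq:gstar} are therefore needed.

\section{Summary}\label{sec:sum}

For every weakly stable and consistent LMM, the distance from the learned field to the truncated IMDE is at most a fixed multiple of the residual plus $\mathcal O(e^{-\gamma/h})$. The supremum of the possible rates is given by \eqref{eq:gstar}. Smoothness of the network is needed for an exponential rate exactly when $\sigma$ has a root on the unit circle, and then the required number of derivatives is of order $1/h$. Up to a logarithm, $h^{-D}$ samples are necessary and sufficient.

We have not decided the endpoint case $\gamma=\gamma^*$. It also remains open whether unregularized training produces networks that satisfy the derivative bounds of Theorem~\ref{thm:main}.

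\end{document}
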